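\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Diff}{\mathrm{Diff}^0_K}

\title[Overfitting in Linear-Control Systems]
{Overfitting of Noiseless Data in Linear-Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the reconstruction of a smooth diffeomorphism of $\R^n$, $n\geq2$, diffeotopic to the identity, from its exact values at $M$ points of the unit cube. The estimator is the flow of a linear-control system whose control minimizes the training error plus $\frac\beta2\|u\|_{L^2}^2$. Scagliotti's generalization estimate only allows $\beta$ to vanish logarithmically in $M$. We show that such a restriction is necessary, although the labels carry no noise. For independent uniform points, a sequence $\beta_M\to0$ is consistent for all such targets, and for all enlargements of the Agrachev--Sarychev Gaussian system by finitely many smooth Lipschitz fields, if and only if $\beta_M\geq(\log M)^{-q}$ eventually, for some $q$. Necessity comes from explicit systems with two additional fields. Given a rate $\rho_M$ faster than all powers of $1/\log M$ and a generic smooth shear of height less than one, along a subsequence of sample sizes their global minimizers have testing error at least $\rho_M$ for every $\beta$, and bounded away from zero for $\beta\leq\rho_M$. For the Gaussian system itself, we construct deterministic equidistributed training points for which the least-norm interpolants of a generic target accumulate, in measure, at every diffeomorphism diffeotopic to the identity.
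\subsection*{Keywords}
Deep Learning, Linear-Control System, Overfitting, Generalization Error, Least-Norm Interpolation.
\subsection*{MSC2020 classification}
Primary: 49J15, 68T07. Secondary: 62G08, 93B05.
\end{abstract}

\maketitle

\section{Introduction}

Since the works \cite{E17,HR17}, deep residual networks have often been modelled by control systems, with time in place of depth and controls in place of weights. A particularly simple model is the linear-control system
\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^l F_i(x)u_i,\qquad u\in\U:=L^2([0,1],\R^l),
\end{equation}
whose input-output map is the time-one flow $\Phi_u$. A few fixed fields suffice to interpolate datasets of any size \cite{CLT,AS}. In particular, Agrachev and Sarychev \cite{AS} proved that for $n\geq2$ the \emph{Gaussian system}
\begin{equation}\label{eq:gauss}
\dot x=\theta+g(x)v,\qquad g(x):=e^{-|x|^2/(2\nu)},\qquad \theta,v\in\R^n,
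\end{equation}
has this property, and that its flows approximate on compact sets every diffeomorphism $\Psi$ diffeotopic to the identity.

Building on this, Scagliotti \cite{S} proposed to learn $\Psi$ from its values at points $x^1,\ldots,x^M$ by minimizing
\begin{equation}\label{eq:fun}
\F^M_\beta(u):=\frac1M\sum_{j=1}^M a\big(\Phi_u(x^j)-\Psi(x^j)\big)+\frac\beta2\|u\|_{L^2}^2,
\end{equation}
where $a$ is a loss function. Let $\mu$ be the distribution of the points and $\mu_M$ their empirical measure. The estimates of \cite[Subsection~5.1]{S} show that a minimizer satisfies
\begin{equation}\label{eq:source}
\text{testing error}\ \leq\ \text{training error}+Ce^{C/\sqrt\beta}\,W_1(\mu_M,\mu).
\end{equation}
For independent samples and $\beta=\beta_M\to0$, this gives consistency when $\beta_M\log^2M\to\infty$. The same paper recommends enlarging the family of fields in practice. It also warns against driving the training error to zero, because the norms of the controls then diverge in general. That argument shows that an upper bound is lost, but it leaves open whether the trained flows really fail.

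One might well expect that they do not. The labels are exact, the target is smooth, and the exponential in \eqref{eq:source} comes from Gr\"onwall's inequality, which ignores the optimality of the control. The purpose of this paper is to show that global minimizers do overfit, and to determine how far \eqref{eq:source} can be improved.

Let $\mu$ be uniform on the unit cube, let the samples be independent, and consider all systems obtained by adding finitely many smooth Lipschitz fields to \eqref{eq:gauss}. We prove in Corollary~\ref{cor:threshold} that a sequence $\beta_M\to0$ is consistent for all these systems and all smooth targets if and only if
\begin{equation}\label{eq:threshold}
\beta_M\geq(\log M)^{-q}\quad\text{for some $q>0$ and all large $M$.}
\end{equation}
So the power of the logarithm can be raised at will, but no faster decay is allowed. The main result is the lower bound, Theorem~\ref{thm:main}. We add to \eqref{eq:gauss} the two fields
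\[
\tfrac12\sin(x_2)\,\frac{\partial}{\partial x_2},\qquad \gamma(x)\,\frac{\partial}{\partial x_2},
\]
where $\gamma$ is an explicit Schwartz function, which can be taken arbitrarily small. This system satisfies the hypotheses of \cite{S}. Let $\rho_M$ decay faster than every power of $1/\log M$, and let the target be a shear $x\mapsto x+f(x_1)e_2$, with $f$ generic among the smooth functions with $|f|<1$. Then almost surely, along a deterministic subsequence of sample sizes, every global minimizer satisfies
\[
\text{testing error}\ \geq\
\begin{cases}
\rho_M&\text{for every }\beta,\\
c_f>0&\text{if }\beta\leq\rho_M.
\end{cases}
\]
In the second case the training error tends to zero. In particular, for this system no way of tuning $\beta$ gives a polynomial rate, and the choices $\beta_M=M^{-\alpha}$ are inconsistent, as is least-norm interpolation.

If the training points may be chosen, no additional field is needed. In Theorem~\ref{thm:gauss} we construct a deterministic sequence with $W_1(\mu_M,\mu)\to0$ along which, for the Gaussian system and a generic smooth target, the least-norm interpolants accumulate in measure at \emph{every} diffeomorphism diffeotopic to the identity.

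Later work on the generalization of these models has concentrated on positive results. Upper bounds that are uniform over bounded sets of parameters appear in \cite{Ma,HaRa}. In \cite{ALZ}, controls with polynomial risk on noiseless data are constructed for networks of growing width; these controls are not selected by minimizing a norm. The limit $\beta\to0$ for a fixed dataset is studied in \cite{EGPZ}, and the cost of approximation by flows in \cite{CLLS}. For kernel methods in fixed dimension, inconsistency of least-norm interpolation is proved in \cite{RZ,HHLS}, where it is caused by label noise. Theorem~\ref{thm:gauss} is a nonlinear relative of the universal divergence of polynomial interpolation \cite{He,Vo}. We do not know of an earlier inconsistency result for global minimizers of \eqref{eq:fun} with $\beta_M\to0$ and exact labels.

The difficulty in Theorem~\ref{thm:main} is that exhibiting a bad interpolant is not enough: we must exclude that any good control is optimal. We arrange that the cheapest way to fit the data accurately is a long round trip to a very narrow bump of $\gamma$. We determine the cost of this trip up to an additive constant, and this leaves a minimizer too little freedom to learn the target on the way. Moreover, a minimizer activates the bump only when a training point lies in it, so most other points never feel it.

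Section~\ref{sec:not} fixes the notation. Section~\ref{sec:upper} contains the upper bound. In Section~\ref{sec:constr} we construct the enlarged system and analyze its round trips, and in Section~\ref{sec:lower} we deduce the lower bound. Section~\ref{sec:gauss} treats the Gaussian system.

\section{Notations and Preliminary Results}\label{sec:not}

We fix $n\geq2$ and $\nu>0$. We set $K:=[0,1]^n$, and $\mu$ is the Lebesgue measure on $K$. A \emph{target} is a $C^\infty$ diffeomorphism of $\R^n$ diffeotopic to the identity. An \emph{enlarged Gaussian system} is a system \eqref{eq:sys} whose fields are the $2n$ fields of \eqref{eq:gauss} together with finitely many, possibly zero, smooth and globally Lipschitz fields. Both systems tested in \cite[Section~8]{S} are of this kind.

We write $\|u\|$ for the $L^2$-norm. We also use controls on other bounded intervals, and we call $\int|u|\,dt$ their \emph{length}. After reparametrization to constant speed, a control of length $L$ becomes an element of $\U$ of norm $L$ with the same flow.

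We use the loss of \cite[Section~8]{S}, namely $a(z):=\sqrt{1+|z|^2}-1$. It is $1$-Lipschitz, vanishes at $0$, and satisfies
\begin{equation}\label{eq:loss}
a(z)\geq\tfrac13a_0(z),\qquad a_0(z):=\min\{|z|^2,1\}.
\end{equation}
Given a target $\Psi$ and distinct points $x^1,\ldots,x^M\in K$, the testing and training errors are
\[
\Err(u):=\int_K a(\Phi_u-\Psi)\,d\mu,\qquad
\Err_M(u):=\int_K a(\Phi_u-\Psi)\,d\mu_M .
\]
For $\beta>0$, let $\Sol(M,\beta)$ be the set of global minimizers of $\F^M_\beta$. Let $\Sol(M,0)$ be the set of controls of least norm among the \emph{interpolants}, that is, the controls with $\Err_M(u)=0$.

We recall two facts, valid for every enlarged Gaussian system.
\begin{enumerate}
\item[(F1)] The flow $\Phi_u$ is Lipschitz with constant $e^{C\|u\|}$, and weak convergence of controls implies uniform convergence of their flows on compact sets \cite[Lemma~2.2, Proposition~2.3]{S}. The fields are bounded in \cite{S}, but Gr\"onwall's inequality reduces the Lipschitz case to that one.
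\item[(F2)] The induced system on $M$-tuples of distinct points is bracket generating \cite[proof of Theorem~4.3, Proposition~6.1]{AS}. By the Chow--Rashevskii theorem \cite[Chapter~3]{ABB}, any such tuple can be steered to any other, and the least norm required depends continuously on the two tuples.
\end{enumerate}
By these facts and weak compactness, all the sets $\Sol(M,\beta)$ are non-empty.

\begin{definition}
A control is \emph{efficient} for a dataset if no control of smaller norm has a flow with the same values at the training points.
\end{definition}

\begin{lemma}\label{lem:eff}
Let $\beta\geq0$ and $u\in\Sol(M,\beta)$. Then $u$ is efficient, and for every interpolant $\hat u$ we have
\[
\|u\|\leq\|\hat u\|,\qquad \Err_M(u)\leq\tfrac\beta2\|\hat u\|^2 .
\]
Moreover, an efficient control has constant speed $|u|$, and $u_i(t)=0$ for a.e.\ time $t$ at which $F_i$ vanishes at all the current positions $x^1(t),\ldots,x^M(t)$ of the training points.
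\end{lemma}

\begin{proof}
The first assertions follow from the definition if $\beta=0$, and from the minimality of $\F^M_\beta(u)$ if $\beta>0$. A non-constant speed would allow us to reduce the norm by reparametrization. Finally, setting $u_i=0$ at the times described does not change the training trajectories, and it reduces the norm unless $u_i$ already vanishes there.
\end{proof}

We say that the training points are \emph{random} if $x^1,x^2,\ldots$ are independent with law $\mu$. In this case, almost surely,
\begin{equation}\label{eq:W1}
W_1(\mu_M,\mu)=O\big(M^{-1/(4n+4)}\big).
\end{equation}
Indeed, divide $K$ into cubes of side $1/\lceil M^{1/(4n+4)}\rceil$. By Hoeffding's inequality and the Borel--Cantelli lemma, for large $M$ the two masses of each cube differ by at most $M^{-1/4}$, and \eqref{eq:W1} follows.

\section{Generalization Error: the Upper Bound}\label{sec:upper}

In this section we show that smoothness of the target improves the factor $e^{C/\sqrt\beta}$ in \eqref{eq:source}. We need only a rough estimate of the cost of approximation. It follows from two classical tools: Gaussian quasi-interpolation \cite{MS} and splitting formulas of high order \cite{Su}.

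\begin{proposition}\label{prop:cost}
For every target $\Psi$ and every $\delta>0$ there is $C$ with the following property. For each $\e\in(0,1]$, the Gaussian system has a control with $\|u\|\leq C\e^{-\delta}$ and $\sup_K|\Phi_u-\Psi|\leq\e$.
\end{proposition}

\begin{proof}
By cutting off the generator of a diffeotopy, we find a smooth field $Y_t$, compactly supported in $(0,1)\times\R^n$, whose time-one flow equals $\Psi$ on $K$. Let $E$ be a smooth compactly supported field with $E(x)=x$ on a ball centered at $0$ that contains $K\cup\Psi(K)$. For $N\geq2$ and $X\in\{E,Y,-E\}$, set $X^N_t(x):=NX_t(x/N)$. If we follow $E^N$ for time $\log N$, then $Y^N$ for time $1$, then $-E^N$ for time $\log N$, a point $x\in K$ is mapped as
\[
x\mapsto Nx\mapsto N\Psi(x)\mapsto\Psi(x).
\]
The Lipschitz constants of these fields do not depend on $N$. Hence an error made at any time is amplified by at most a fixed power of $N$. We fix an integer $m\geq1$, on which the implied constants below may depend.

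We first replace $X^N$ by a sum of Gaussians. Let $\varphi:=(2\pi\nu)^{-n/2}g$ and
\[
Z_t:=\sum_{j=0}^{m-1}\frac1{j!}\Big(-\frac\nu2\Delta\Big)^jX^N_t .
\]
The operator $X^N\mapsto X^N-\varphi*Z$ has Fourier multiplier $1-e^{-s}\sum_{j<m}s^j/j!\in[0,s^m]$, where $s=\nu|\xi|^2/2$. Therefore $\sup|X^N-\varphi*Z|=O(N^{1-2m})$. The field $Z$ is supported in a ball of radius $O(N)$, and each of its derivatives is $O(N)$. So each derivative of $y\mapsto Z_t(y)\varphi(x-y)$ has $L^1$-norm $O(N)$. By Poisson summation, the Riemann sum of the convolution over $N^{-1}\mathbb Z^n$ has error $O(N^{1-2m})$. Thus, uniformly in $(t,x)$,
\[
X^N_t(x)=\sum_y g(x-y)c_y(t)+O(N^{1-2m}).
\]
The sum has $O(N^{2n})$ terms, $|y|=O(N)$, and the coefficients $c_y$ and all their derivatives are $O(1)$.

Now regard $t$ as a state variable. Consider the $J=O(N^{2n})$ fields $\partial_t$ and $g(x-y)c_y(t)$, whose derivatives of each order are $O(1)$. The flow of $\partial_t$ does not move $x$. The flow of $g(x-y)c_y(t)$ for a bounded time is produced by a control of length $O(N)$: translate by $-y$, apply a constant $v$, and translate back.

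Suzuki's formula \cite{Su} gives a composition of $O(J)$ of these flows, with times that are bounded multiples of $h$, whose Taylor expansion in $h$ agrees up to order $2m$ with the time-$h$ flow of the sum of the fields. For $Jh\leq1$, the derivatives of order $2m+1$ in $h$ of both maps are $O(J^{2m+1})$. Hence the maps differ by $O((Jh)^{2m+1})$, and the variable $t$ is reproduced exactly.

We divide each of the three stages into equal steps with $1/(2JN)\leq h\leq1/(JN)$. There are $O(N^{2n+1}\log N)$ steps. Each has length $O(N^{2n+1})$, and error $O(N^{-2m})$ with respect to the flow of $X^N$. So the total length is $O(N^b)$ and the final error is $O(N^{b-2m})$, with $b$ independent of $m$. We conclude by choosing $m$ such that $0<b/(2m-b)\leq\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix an enlarged Gaussian system, a target and $\delta\in(0,1)$. There is $C$ such that, for every dataset in $K$, every $\beta\in(0,1]$ and every $u\in\Sol(M,\beta)$,
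\begin{equation}\label{eq:upper}
\Err_M(u)\leq C\beta^{1-\delta},\qquad
\Err(u)\leq\Err_M(u)+e^{C\beta^{-\delta}}W_1(\mu_M,\mu).
\end{equation}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:cost} with $\e=\beta$ and exponent $\delta/2$, and we set the additional controls to zero. Comparison with this control gives $\F^M_\beta(u)\leq C\beta^{1-\delta}$. This proves the first inequality, and also $\|u\|^2\leq C\beta^{-\delta}$. By (F1), the function $a(\Phi_u-\Psi)$ is Lipschitz on $K$ with constant $e^{C\beta^{-\delta}}$, after increasing $C$. As in \cite{S}, this implies the second inequality.
\end{proof}

\begin{remark}\label{rem:rate}
Take random points, $\beta_M=(\log M)^{-q}$ with $q>2$, and $\delta<1/q$. Then \eqref{eq:W1} and \eqref{eq:upper} give $\Err(u)=O((\log M)^{1-q})$ almost surely. So every power of $1/\log M$ is an attainable rate.
\end{remark}

\section{Enlarging the Family of Fields: Memorization}\label{sec:constr}

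\subsection{The system}
Let $(M_k)_{k\geq1}$ be integers such that
\begin{equation}\label{eq:sparse}
M_1\geq M_*,\qquad \log M_{k+1}\geq M_k,
\end{equation}
where $M_*=M_*(n,\nu)$ is a sufficiently large constant. With $\eta:=16+\sqrt\nu$, we define
\[
\lambda_k:=\log M_k,\qquad R_k:=\lambda_k^5,\qquad H_k:=\eta\sqrt{R_k},\qquad r_k:=M_k^{-4},
\]
and $L_k:=2R_k+\eta^2+20$, so that $L_k\leq3R_k$. Let $\chi(s):=e^{-1/(1-s^2)}$ for $|s|<1$ and $\chi(s):=0$ otherwise. We set
\[
\gamma_k(x):=e^{-\lambda_k^2}\,\chi\Big(\frac{x_1-R_k}{r_k}\Big)\chi\Big(\frac{x_2-H_k}2\Big)\prod_{i=3}^n\chi\Big(\frac{x_i}2\Big),
\qquad \gamma:=\sum_{k\geq1}\gamma_k .
\]
The supports $Q_k$ of the bumps $\gamma_k$ are disjoint, and $|x|^q|D^m\gamma_k|\leq C_{q,m}\lambda_k^{5q}e^{4m\lambda_k-\lambda_k^2}$. Hence $\gamma$ is a Schwartz function, and it tends to zero in the Schwartz space as $M_1\to\infty$. Our system is
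\begin{equation}\label{eq:bad}
\dot x=\theta+g(x)v+\Big(\frac p2\sin x_2+w\,\gamma(x)\Big)e_2,
\qquad u=(\theta,v,p,w)\in\R^{2n+2}.
\end{equation}
Its fields are bounded with all their derivatives, and its Lie algebra contains that of \eqref{eq:gauss}. So it satisfies Assumptions~1 and~2 of \cite{S}. We may assume that $\sup\gamma^2\leq1/20$, and then $|\dot x|\leq2|u|$.

The targets will be the shears
\[
\Psi_f(x):=x+f(x_1)e_2,\qquad f\in\X:=\{f\in C^\infty([0,1]):\max|f|<1\},
\]
where $f$ is extended smoothly to $\R$. With the $C^\infty$ topology, $\X$ is a Baire space. We set $\Omega:=[-3,3]^n$, and we note that $\Psi_f(K)\subset[-2,2]^n$.

In this section the constants $c,C>0$ depend only on $n$ and $\nu$, and the constants $C_m$ depend also on $m$. When $k$ is fixed, we write $\lambda,R,H,r$ for $\lambda_k,R_k,H_k,r_k$.

\subsection{An interpolating control}
We move the training points one at a time, as is customary in the control of neural ODEs \cite{RBZ}. The tiny bump is amplified by conjugation with a contraction, a device familiar from the study of distortion in transformation groups \cite{CF}. What matters here is that the contraction costs almost nothing when it is spread over a long translation.

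\begin{lemma}\label{lem:memo}
Let $f\in\X$ and $M\leq M_k$. If the first coordinates of $x^1,\ldots,x^M\in K$ differ pairwise by more than $r_k$, then \eqref{eq:bad} has an interpolant for $\Psi_f$ of norm at most $L_k$.
\end{lemma}

\begin{proof}
Controls that are not mentioned are zero. First we use $\theta=e_1$ and $p=-4/\lambda^2$ for time $\lambda^4$. The length is $\lambda^4(1+16\lambda^{-4})^{1/2}\leq\lambda^4+8$. A second coordinate $s\in[-1,2]$ is mapped to
\[
\sigma(s):=2\arctan\big(e^{-2\lambda^2}\tan(s/2)\big),\qquad|\sigma(s)|\leq4e^{-2\lambda^2}.
\]
Next we translate by $(R-1-\lambda^4)e_1+He_2$. The length is at most
\[
R-1-\lambda^4+\frac{\eta^2R}{2(R-1-\lambda^4)}\leq R-\lambda^4+\frac{\eta^2}2 .
\]
Then we translate by $e_1$, pausing whenever a training point has first coordinate $R$. During the pause for the $j$-th point, $\gamma$ vanishes at all the other training points. We use $w=\pm1$ to move its second coordinate from $H+\sigma(x^j_2)$ to $H+\sigma(x^j_2+f(x^j_1))$. On this segment $\gamma\geq ce^{-\lambda^2}$, so the pauses have total length at most $CM_ke^{-\lambda^2}\leq1$.

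Finally we run the three stages backwards, without pauses. The $j$-th point ends at $\Psi_f(x^j)$, and the total length is at most $2(R+9+\eta^2/2)+1\leq L_k$.
\end{proof}

\subsection{The structure of round trips}

\begin{definition}
A control of \eqref{eq:bad} is a \emph{$k$-round trip} if its length $L$ is at most $L_k$ and at least one of its trajectories starts in $\Omega$, meets $Q_k$ and ends in $\Omega$.
\end{definition}

We parametrize round trips with $|u|=1$ on $[0,L]$, and we put $t^*:=\min\{t,L-t\}$. The next lemma shows that all points of $\Omega$ make the trip, and that there is no time for a detour to an earlier bump.

\begin{lemma}\label{lem:trip}
Every $k$-round trip satisfies $|L-2R|\leq C$, and has the following properties.
\begin{enumerate}
\item[(i)] If a curve $x$ satisfies $\dot x_1=\theta_1+g(x)v_1$ and has at least one endpoint in $\Omega$, then $|x_1(t)-t^*|\leq C$ on $[0,L]$.
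\item[(ii)] A trajectory starting in $\Omega$ meets no $Q_{k'}$ with $k'\neq k$ during $[0,L/2]$. If it also ends in $\Omega$, it meets none of them during $[0,L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be a trajectory as in the definition, with $y(\tau)\in Q_k$. Set
\[
\Lambda(s):=\int_0^s\big(1+e^{-\xi^2/\nu}\big)^{-1/2}d\xi,\qquad \omega:=\big(1-\theta_1^2-v_1^2\big)^{1/2}.
\]
Then $|\Lambda(s)-s|\leq\sqrt\nu/2$. Since $g(y)^2\leq e^{-y_1^2/\nu}$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac d{dt}\Lambda(y_1)\Big|\leq(\theta_1^2+v_1^2)^{1/2}\leq1-\frac{\omega^2}2 .
\]
On each of $[0,\tau]$ and $[\tau,L]$, the function $\Lambda(y_1)$ changes by at least $R-4-\sqrt\nu$. As $L\leq L_k$, both $\tau$ and $L-\tau$ are within $C$ of $R$, and
\begin{equation}\label{eq:energy}
\int_0^L\omega^2\,dt\leq2\eta^2+56+4\sqrt\nu<\frac94\eta^2 .
\end{equation}
The function $\Lambda(y_1)$ is $1$-Lipschitz, and its values at $0,\tau,L$ are within $C$ of $0,R,0$. This forces $|y_1(t)-t^*|\leq C$, and hence $\int_0^Lg(y)\,dt\leq C$. Therefore $\Theta(t):=\int_0^t\theta_1$ satisfies $|\Theta(t)-t^*|\leq C$. In particular $\int_0^L|\theta_1|\geq L-C$. Since $|\theta_1|\leq1-|v|^2/2$, we obtain $\int_0^L|v|^2\leq C$.

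We prove (i). The reversed control is again a $k$-round trip, so we may assume that $x(0)\in\Omega$. We have to bound $z:=x_1-\Theta$, which satisfies $|\dot z|\leq g(x)|v|$. First, $|z(t)|\leq3+C\sqrt t$. On $[0,L/2]$ this gives $x_1(t)\geq t-C-C\sqrt t$. Hence $\int_0^{L/2}g(x)\leq C$, and $|z|\leq C$ on this interval. Let $t'$ be the first time after $L/2$ at which $|z(t')-z(L/2)|=1$; if there is none, we are done. On $[L/2,t']$ we have $x_1(t)\geq L-t-C$, so
\[
1\leq\int_{L-t'}^\infty e^{-(s-C)_+^2/(2\nu)}\,ds .
\]
This bounds $L-t'$ by a constant. Since $|\dot z|\leq1$, (i) follows.

We prove (ii). By (i), the bumps with $k'>k$ are out of reach. Also by (i), every trajectory $x$ starting in $\Omega$ has $\int_0^Lg(x)\leq C$. Moreover,
\[
|\dot x_2-g(x)v_2|^2\leq\Big(1+\frac14+\frac1{20}\Big)(\theta_2^2+p^2+w^2)\leq\frac{13}{10}\,\omega^2 .
\]
Consequently, for $s<t$,
\begin{equation}\label{eq:vertical}
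\int_s^t\omega^2\geq\frac{10}{13}\,\frac{\big(|x_2(t)-x_2(s)|-C\big)_+^2}{t-s}.
\end{equation}
Suppose that $x(t_0)\in Q_{k'}$ with $k'<k$ and $t_0\leq L/2$. By (i), $t_0\leq R_{k'}+C<\tau$. We apply \eqref{eq:vertical} on three intervals.
\begin{itemize}
\item On $[0,t_0]$, of length at most $R_{k'}+C$, the coordinate $x_2$ changes by at least $\eta\sqrt{R_{k'}}-5$.
\item On $[t_0,\tau]$, of length at most $R+C$, the coordinate $y_2$ changes by at least $\eta\sqrt R-5-2t_0$.
\item On $[\tau,L]$, of length at most $R+C$, the coordinate $y_2$ changes by at least $\eta\sqrt R-5$.
\end{itemize}
By \eqref{eq:sparse} we have $R_{k'}\leq(\log\lambda)^5$, which is negligible compared with $\sqrt R$. Since $10/13>3/4$, for $M_*$ large each interval contributes at least $3\eta^2/4$ to $\int\omega^2$. This contradicts \eqref{eq:energy}. If $x(L)\in\Omega$ and $t_0\geq L/2$, we apply the same argument to the reversed control.
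\end{proof}

For a given round trip, let $\Phi^0_{s,t}$ be the flow from time $s$ to time $t$ obtained by setting $w=0$. Let $P_{s,t}$ be the flow obtained by setting both $w=0$ and $v=0$. The map $P_{s,t}$ translates each coordinate other than the second, and it replaces $x_2$ by an increasing function of $x_2$ alone.

By Lemma~\ref{lem:trip}(i), there is a constant $C_*$ such that no trajectory starting in $\Omega$ lies in $Q_k$ when $|t-L/2|\geq C_*$. We put $t_1:=L/2-C_*$ and
\[
A:=P_{t_1,0}\circ\Phi^0_{0,t_1},\qquad B:=P_{t_1,L}\circ\Phi^0_{L,t_1}.
\]
These are diffeomorphisms of $\R^n$, and
\begin{equation}\label{eq:factor}
B\circ\Phi^0_{0,L}=P_{0,L}\circ A .
\end{equation}

\begin{lemma}\label{lem:AB}
For every $m$ we have $\|A\|_{C^m(\Omega)}+\|B\|_{C^m(\Omega)}\leq C_m$. Moreover, $|(DA)^{-1}|+|(DB)^{-1}|\leq C$ on $\Omega$.
\end{lemma}

\begin{proof}
For $x\in\Omega$, the curve $z(t):=P_{t,0}(\Phi^0_{0,t}(x))$ joins $x$ to $A(x)$ on $[0,t_1]$. It solves $\dot z=Y_t(z)$, where
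\[
Y_t(z):=g(P_{0,t}(z))\,DP_{0,t}(z)^{-1}v(t).
\]
The derivatives of orders $1,\ldots,m+1$ of $P_{0,t}$ and of its inverse are bounded by $C_me^{C_mt}$. By Lemma~\ref{lem:trip}(i), the point $P_{0,t}(z(t))=\Phi^0_{0,t}(x)$ has first coordinate at least $t-C$. Hence $Y_t$ and its derivatives up to order $m$, evaluated at $z(t)$, are bounded by $C_me^{C_mt-t^2/(4\nu)}$. This function is integrable on $[0,\infty)$. Gr\"onwall's inequality, applied successively to the variational equations and to the equation for the inverse Jacobian, gives the bounds for $A$.

For $B$ we argue backwards from time $L$. Here Lemma~\ref{lem:trip}(i) shows that $\Phi^0_{L,t}(x)$ has first coordinate at least $L-t-C$ for $t\in[t_1,L]$.
\end{proof}

So far we have only used the bound on the length. Optimality enters in the next lemma.

\begin{lemma}\label{lem:invisible}
Let $u$ be a $k$-round trip that is efficient for a dataset of at most $M_k$ points of $K$. Then
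\[
\mu\big\{x\in K:\ \Phi_u(x)\in\Omega,\ \Phi_u(x)\neq\Phi^0_{0,L}(x)\big\}\leq CM_k^{-3}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trip}(ii) and the choice of $t_1$, the trajectory of a point $x\in K$ meets no bump during $[0,t_1]$. Hence $x(t_1)=P_{0,t_1}(A(x))$, and for every training point
\[
x_1(t_1)-x^j_1(t_1)=A_1(x)-A_1(x^j).
\]
Let $x$ belong to the set in the statement. Then $w(t)\gamma(x(t))\neq0$ on a set of times of positive measure. By Lemma~\ref{lem:eff}, at one of these times $t$ we also have $\gamma(x^j(t))\neq0$ for some $j$. Lemma~\ref{lem:trip}(ii) gives $x(t)\in Q_k$, so $|t-L/2|<C_*$. Then Lemma~\ref{lem:trip}(i) gives $|x^j_1(t)-R|\leq C$, so $x^j(t)\in Q_k$ as well. It follows that $|x_1(t)-x_1^j(t)|\leq2r$.

Between $t_1$ and $t$, this difference is affected only by the Gaussian term. It changes by at most $Ce^{-(R-C)^2/(2\nu)}\leq r$. Therefore
\[
|A_1(x)-A_1(x^j)|\leq3r .
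\]
By Lemma~\ref{lem:AB}, $A(K)$ lies in a fixed ball and $|\det DA|\geq c$ on $K$. So for each $j$ the last inequality defines a subset of $K$ of measure at most $Cr$. We conclude by summing over $j$.
\end{proof}

\begin{proposition}\label{prop:fail}
There is a closed nowhere dense set $\mathcal C\subset\X$ such that each $f\in\X\setminus\mathcal C$ admits a constant $c_f>0$ with the following property. For all large $k$, every $k$-round trip that is efficient for some dataset of at most $M_k$ points of $K$ satisfies $\Err(u)\geq c_f$ for the target $\Psi_f$.
\end{proposition}

\begin{proof}
Suppose that $f$ admits no such constant, and write $\Psi=\Psi_f$. Then there is a sequence of efficient round trips as in the statement, with $k\to\infty$ and $\Phi_u\to\Psi$ in measure on $K$. Since $\Psi(K)$ lies in the interior of $\Omega$, Lemma~\ref{lem:invisible} shows that $\Phi^0_{0,L}\to\Psi$ in measure as well. By Lemma~\ref{lem:AB}, we can pass to a subsequence along which this convergence holds almost everywhere and the maps $A,B$ converge in $C^\infty(\Omega)$. Their limits $\bar A,\bar B$ satisfy the bounds of that lemma.

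Put $U:=\bar B\circ\Psi$. From \eqref{eq:factor} and the form of $P_{0,L}$ we obtain
\begin{gather*}
U_i(x)-U_i(x')=\bar A_i(x)-\bar A_i(x')\qquad(i\neq2),\\
\big(U_2(x)-U_2(x')\big)\big(\bar A_2(x)-\bar A_2(x')\big)\geq0
\end{gather*}
for almost all $x,x'\in K$, and then for all of them by continuity. Hence $\nabla U_i=\nabla\bar A_i$ for $i\neq2$, and $(\nabla U_2\cdot\xi)(\nabla\bar A_2\cdot\xi)\geq0$ for all $\xi\in\R^n$. As $\nabla\bar A_2\neq0$, the vector $\nabla U_2$ is a multiple of $\nabla\bar A_2$. Since $\det D\Psi=1$, taking determinants identifies the multiple, and we find
\[
D\Psi=\big(D\bar B\circ\Psi\big)^{-1}\,
\mathrm{diag}\Big(1,\frac{\det D\bar B\circ\Psi}{\det D\bar A},1,\ldots,1\Big)\,D\bar A
\qquad\text{on }K.
\]
Differentiating this identity repeatedly gives $\|f\|_{C^m}\leq\bar C_m$ for every $m$, with constants independent of $f$. Let $\mathcal C$ be the set of functions in $\X$ that satisfy all these inequalities. It is closed. It has empty interior, because every non-empty open subset of $C^\infty([0,1])$ is unbounded in some $C^m$-norm.
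\end{proof}

\section{Generalization Error: the Lower Bound}\label{sec:lower}

It remains to show that the data cannot be fitted accurately without a round trip. We use an entropy comparison in the manner of \cite{KT}. Let $\G_k$ be the set of restrictions to $K$ of the flows generated by controls of length at most $3R_k$, when $\gamma$ is replaced in \eqref{eq:bad} by $\gamma_{<k}:=\sum_{k'<k}\gamma_{k'}$.

\begin{lemma}\label{lem:entropy}
There is $b=b(n)$ such that, for large $k$, there is a family $\mathcal N_k$ of at most $\exp(\lambda_k^b)$ Borel maps $K\to\R^n$ with every element of $\G_k$ at uniform distance at most $e^{-\lambda_k}$ from one of them.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$ and $R=R_k$. The function $\chi$ is of Gevrey class $2$, so $|\hat\chi(s)|\leq Ce^{-c\sqrt{|s|}}$. By \eqref{eq:sparse}, $r_{k'}\geq\lambda^{-4}$ for $k'<k$. Therefore
\[
|\hat\gamma_{<k}(\xi)|\leq C\exp\big(-c\sqrt{|\xi|}/\lambda^2\big).
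\]
If we discard the frequencies $|\xi|>\lambda^{18}$, we change $\gamma_{<k}$ uniformly by at most $e^{-\lambda^6}$. The resulting function is entire, and it is bounded by $C\lambda^{4n}$ on the strip $|\mathrm{Im}\,z|\leq\lambda^{-18}$. The other fields are entire and bounded by $C$ on this strip.

Cut a control of length at most $3R$ into $N:=\lceil3\lambda^{4n+24}\rceil$ pieces of length at most $\lambda^{-4n-19}$. On each piece, discarding the high frequencies changes the flow by at most $e^{-\lambda^6}$. The modified flow extends holomorphically to $|\mathrm{Im}\,z|<\lambda^{-18}/2$, where it moves points by at most $C\lambda^{-19}$.

Divide $[-8R,8R]^n$ into $\lambda^{O(1)}$ cubes of side at most $s:=\lambda^{-18}/(2n)$. About the center $z_0$ of each cube, expand the displacement of the modified flow in powers of $(z-z_0)/s$. By Cauchy's estimates the coefficients are bounded by $1$, and on the cube each variable has modulus at most $1/2$. We keep the terms of degree at most $2\lambda^6$, and we round their coefficients to multiples of $e^{-2\lambda^6}$. This produces a family of $\exp(\lambda^{O(1)})$ piecewise polynomial maps, independent of the control, that approximates the flow of every piece within $3e^{-\lambda^6}$ on $[-8R,8R]^n$. We extend these maps by the identity.

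Let $\mathcal N_k$ consist of their $N$-fold compositions, of which there are $\exp(\lambda^{O(1)})$. Exact trajectories from $K$ stay in $[-7R,7R]^n$, and exact flows are $e^{CR}$-Lipschitz. By induction on the pieces, the approximate trajectories stay in $[-8R,8R]^n$, with error at most $3Ne^{CR-\lambda^6}\leq e^{-\lambda}$.
\end{proof}

\begin{lemma}\label{lem:baire}
Suppose that $\e_k\geq e^{-\lambda_k}$ and that $\e_k\lambda_k^q\to0$ for every $q$. Then, for $f$ in a residual subset of $\X$, there are infinitely many $k$ such that
\begin{equation}\label{eq:far}
\inf_{\Phi\in\G_k}\int_Ka_0(\Phi-\Psi_f)\,d\mu>\e_k .
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{eq:far} is open in $f$. By Baire's theorem, it suffices to show that every neighborhood of a given $f_0\in\X$ contains, for each large $k$, a function satisfying it. We use the pseudo-metric $\mathrm d(\Phi,\Phi'):=\big(\int_Ka_0(\Phi-\Phi')\,d\mu\big)^{1/2}$. Let $J:=\lceil\lambda_k^{b+1}\rceil$, and for $T\subset\{1,\ldots,J\}$ put
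\[
f_T(s):=f_0(s)+J\sqrt{\e_k}\,\sum_{j\in T}\chi(2Js-2j+1).
\]
For every $m$ we have $\|f_T-f_0\|_{C^m}\leq C_mJ^{m+1}\sqrt{\e_k}\to0$, uniformly in $T$. For large $k$, the shears corresponding to distinct sets $T$ are at distance at least $c\sqrt{J\e_k}>4\sqrt{\e_k}$. If all of them violated \eqref{eq:far}, each would be within $2\sqrt{\e_k}$ of an element of $\mathcal N_k$, and these elements would be distinct. This is impossible, since $2^J>\exp(\lambda_k^b)$.
\end{proof}

We call a positive sequence $(\rho_M)$ \emph{log-negligible} if $\rho_M(\log M)^q\to0$ for every $q$. Examples are $M^{-\alpha}$ with $\alpha>0$, and $e^{-\sqrt{\log M}}$. We consider the windows of sample sizes
\[
I_k:=\big\{M\in\mathbb N:\ e^{\sqrt{\lambda_k}}\leq M\leq M_k\big\}.
\]
Any infinite union of these windows has upper logarithmic density one.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:bad}, for any sequence satisfying \eqref{eq:sparse}, with random training points. Let $(\rho_M)$ be log-negligible. For every $f$ in a residual subset of $\X$, there are $c_f>0$ and an infinite set $\mathcal K\subset\mathbb N$ such that the following holds almost surely for the target $\Psi_f$. For all large $k\in\mathcal K$, all $M\in I_k$, all $\beta\geq0$ and all $u\in\Sol(M,\beta)$:
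\begin{enumerate}
\item[(i)] $\Err(u)\geq\rho_M$;
\item[(ii)] if $\beta\leq\rho_M$, then $\Err(u)\geq c_f$, while $\Err_M(u)\leq5\rho_M(\log M)^{20}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\[
\e_k:=\lambda_k^{11}\max\Big\{e^{-\lambda_k^{1/4}},\ \max_{M\in I_k}\rho_M\Big\}.
\]
Since $\lambda_k\leq\log^2M$ on $I_k$, Lemma~\ref{lem:baire} applies. We take $f$ in the residual set that it provides and outside the set $\mathcal C$ of Proposition~\ref{prop:fail}. Let $\mathcal K$ be the set of indices for which \eqref{eq:far} holds.

We need two properties of the sample. First, the first coordinates of $x^1,\ldots,x^{M_k}$ differ pairwise by more than $r_k$, except with probability at most $M_k^2r_k=M_k^{-2}$. Second, by Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\Big|\int_Ka_0(\Phi-\Psi_f)\,d(\mu_M-\mu)\Big|\leq\frac{\e_k}4
\qquad\text{for all }\Phi\in\mathcal N_k,\ M\in I_k,
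\end{equation}
except with probability at most $2M_k\exp\big(\lambda_k^b-e^{\sqrt{\lambda_k}}\e_k^2/8\big)$. Both bounds are summable in $k$. So, almost surely, both properties hold for all large $k$.

Take such a large $k\in\mathcal K$, and let $M\in I_k$ and $u\in\Sol(M,\beta)$. By Lemmas~\ref{lem:eff} and~\ref{lem:memo}, the control $u$ is efficient, its length is at most $L_k$, and
\begin{equation}\label{eq:train}
\Err_M(u)\leq\tfrac\beta2L_k^2\leq5\beta\lambda_k^{10}\leq5\beta(\log M)^{20}.
\end{equation}
If $u$ is a $k$-round trip, then Proposition~\ref{prop:fail} gives $\Err(u)\geq c_f\geq\rho_M$, and both assertions hold.

Suppose that $u$ is not a $k$-round trip. Let $\Phi'\in\G_k$ be the flow of the same control with $\gamma_{<k}$ in place of $\gamma$, and let $x\in K$. If $\Phi_u(x)\in\Omega$, the trajectory of $x$ avoids $Q_k$. It cannot reach the later bumps either, so $\Phi_u(x)=\Phi'(x)$. If $\Phi_u(x)\notin\Omega$, then $a_0(\Phi_u(x)-\Psi_f(x))=1$. In both cases \eqref{eq:loss} gives
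\[
a\big(\Phi_u(x)-\Psi_f(x)\big)\geq\tfrac13\,a_0\big(\Phi'(x)-\Psi_f(x)\big).
\]
Integrating with respect to $\mu$ and using \eqref{eq:far}, we obtain $\Err(u)\geq\e_k/3\geq\rho_M$, which is (i). We now integrate with respect to $\mu_M$. Since $a_0$ is $2$-Lipschitz, Lemma~\ref{lem:entropy} together with \eqref{eq:far} and \eqref{eq:hoeff} yields
\[
\Err_M(u)\geq\frac13\Big(\e_k-\frac{\e_k}4-4e^{-\lambda_k}\Big)\geq\frac{\e_k}6>5\rho_M\lambda_k^{10}.
\]
By \eqref{eq:train}, this forces $\beta>\rho_M$. So this case cannot occur under the hypothesis of (ii).
\end{proof}

\subsection{The admissible regularization parameters}

\begin{corollary}\label{cor:threshold}
Let the training points be random, and let $\beta_M\geq0$ tend to zero. The following are equivalent.
\begin{enumerate}
\item[(a)] For every enlarged Gaussian system and every target, almost surely
\[
\sup_{u\in\Sol(M,\beta_M)}\Err(u)\to0\qquad\text{as }M\to\infty.
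\]
\item[(b)] There is $q>0$ such that $\beta_M\geq(\log M)^{-q}$ for all large $M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (b), and apply Theorem~\ref{thm:upper} with $\delta<\min\{1,1/q\}$. Then $e^{C\beta_M^{-\delta}}=M^{o(1)}$, and (a) follows from \eqref{eq:W1}.

If (b) fails, we can choose $(M_k)$ satisfying \eqref{eq:sparse} and $\beta_{M_k}\leq(\log M_k)^{-k}$. Put $\rho_{M_k}:=(\log M_k)^{-k}$, and $\rho_M:=1/M$ for the other values of $M$. This sequence is log-negligible, and Theorem~\ref{thm:main}(ii) contradicts (a).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(i) shows that the rates in Remark~\ref{rem:rate} are optimal over this class of systems and targets. Every power of $1/\log M$ can be attained, but no prescribed log-negligible rate can be guaranteed. Since (i) holds for all $\beta$ simultaneously, this remains true if $\beta$ is chosen by cross-validation, or even with knowledge of the target.
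\end{remark}

\begin{remark}
The factor $e^{C\beta^{-\delta}}$ in \eqref{eq:upper} is optimal in the same sense. Let $\Gamma(\beta)\geq1$ satisfy $\log\Gamma(\beta)=O(\beta^{-\delta})$ as $\beta\to0$ for every $\delta>0$, as any power of $1/\beta$ does. Choose $q_M\to\infty$ so slowly that $\beta_M:=(\log M)^{-q_M}$ eventually satisfies $\Gamma(\beta_M)\leq e^{\sqrt{\log M}}$. Theorem~\ref{thm:main}(ii), with $\rho_M=\beta_M$, gives a target for which the minimizers almost surely violate
\[
\Err(u)\leq\Err_M(u)+C\,\Gamma(\beta_M)M^{-\alpha}
\]
infinitely often, whatever $C$ and $\alpha>0$ are. By \eqref{eq:W1}, the same is true with $W_1(\mu_M,\mu)$ in place of $M^{-\alpha}$.
\end{remark}

\section{Null Training Error: the Gaussian System}\label{sec:gauss}

We now consider \eqref{eq:gauss} without additional fields. The convergence theory of \cite{S} applies to any datasets in $K$ whose empirical measures converge weakly. We show that under this hypothesis least-norm interpolation can fail completely.

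Let $\Diff$ be the set of restrictions of targets to $K$, with the $C^\infty$ topology. It is open in $C^\infty(K,\R^n)$, because a small perturbation on $K$ extends to a small compactly supported perturbation on $\R^n$. Hence it is a separable Baire space.

\begin{lemma}\label{lem:soft}
\begin{enumerate}
\item[(i)] The flows of \eqref{eq:gauss} are real analytic, and they are dense in $\Diff$.
\item[(ii)] Given targets $\Psi,W$, a finite set $Z_0\subset\R^n$ and $\e>0$, there is a target $V$ that equals $\Psi$ near $Z_0$ and equals $W$ outside a set of measure less than $\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The fields are entire, so solutions depend analytically on the initial point. The closure of the set of flows, for $C^\infty$ convergence on compact sets, is stable under composition. It contains the flows of the fields $g(\cdot-y)c$, with $y,c\in\R^n$. By the Lie--Trotter formula, it contains the flows of their finite sums. These sums are dense in $C^\infty(\R^n,\R^n)$ by the Hahn--Banach theorem: a compactly supported distribution that annihilates all translates of $g$ is zero, because $\hat g$ has no zeros. So the closure contains the flows of all smooth compactly supported fields. Freezing time on short intervals, we see that it also contains those of time-dependent ones. Every target agrees on $K$ with such a flow.

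(ii) Since $n\geq2$, the points $z\in Z_0$ can be moved to $W^{-1}(\Psi(z))$ along smooth paths without collisions. This motion extends to a diffeotopy supported in a neighborhood of the paths, which can have arbitrarily small measure. Any orientation-preserving germ of a diffeomorphism fixing a point is realized by a diffeotopy supported in an arbitrarily small ball (see \cite[Chapter~8]{Hi}). We thus obtain a target $h$ that equals $W^{-1}\circ\Psi$ near $Z_0$ and is the identity outside a set of measure less than $\e$. We take $V:=W\circ h$.
\end{proof}

\begin{theorem}\label{thm:gauss}
There are a sequence $x^1,x^2,\ldots$ of distinct points of $K$, with $W_1(\mu_M,\mu)\to0$, and a residual set of targets $\Psi\in\Diff$ with the following property for the Gaussian system. For every choice of $u^M\in\Sol(M,0)$, each $W\in\Diff$ is the limit in measure on $K$ of a subsequence of $(\Phi_{u^M})$. In particular, $\Err_M(u^M)=0$ for all $M$, while $\limsup_{M\to\infty}\Err(u^M)=\infty$.
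\end{theorem}

\begin{proof}
Let $\mathcal D$ be a countable dense subset of $\Diff$. Let $(\Psi_s,W_s)_{s\geq1}$ list every pair in $\mathcal D\times\mathcal D$ infinitely often. We choose the points in stages, all in the interior of $K$. Let $N_s$ be the number of points after stage $s$, with $N_0=0$.

At stage $s$, divide $K$ into $s^n$ equal cubes. Let $Z_0$ consist of their centers and of the points already chosen. Lemma~\ref{lem:soft}(ii) gives a target $V$ that equals $\Psi_s$ on a neighborhood of $Z_0$ and equals $W_s$ outside a set of measure less than $1/s$. Take a smooth cut-off $\zeta$ supported in that neighborhood and equal to $1$ on a union $Z$ of small balls centered at the points of $Z_0$. We require the ball at the center of each cube to lie inside that cube. By Lemma~\ref{lem:soft}(i), there is a control $\hat u_s$ such that $\sup_K|\Phi_{\hat u_s}-V|<1/s$ and
\[
\Psi'_s:=\Psi_s+\zeta\,(\Phi_{\hat u_s}-V)\in\Diff,\qquad\|\Psi'_s-\Psi_s\|_{C^s(K)}<1/s .
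\]
Observe that $\Psi'_s=\Phi_{\hat u_s}$ on $Z$.

We provisionally continue the dataset by an infinite sequence of new points that visits the $s^n$ central balls cyclically and is dense in each of them. For the target $\Psi_s'$, the control $\hat u_s$ is an interpolant for every $M$. Hence the least-norm interpolants have norm at most $\|\hat u_s\|$. By (F1), the flow of any of their weak cluster points as $M\to\infty$ agrees with $\Phi_{\hat u_s}$ on the central balls. By analyticity, the two flows agree everywhere. Using (F1) again, we can fix $N_s>\max\{N_{s-1},(s+1)^{n+2}\}$ such that, for the target $\Psi_s'$,
\begin{equation}\label{eq:stage}
\sup_K|\Phi_u-\Phi_{\hat u_s}|<1/s\qquad\text{for all }u\in\Sol(N_s,0).
\end{equation}
We keep the first $N_s$ points and discard the others. This ends stage $s$.

Property \eqref{eq:stage} persists for all targets in an open neighborhood $O_s$ of $\Psi'_s$. Otherwise there would be targets converging to $\Psi_s'$ with least-norm interpolants that violate it. By (F2), the norms of these controls converge to the least norm for $\Psi'_s$. By (F1), a weak cluster point is then a least-norm interpolant for $\Psi'_s$ that violates \eqref{eq:stage}, a contradiction.

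For $W\in\mathcal D$ and $s_0\geq1$, consider the union of the sets $O_s$ with $s\geq s_0$ and $W_s=W$. It is open, and it is dense because its closure contains $\mathcal D$. The intersection of these countably many unions is residual; let $\Psi$ belong to it. Whenever $\Psi\in O_s$, we have $|\Phi_{u^{N_s}}-W_s|<2/s$ on $K$ outside a set of measure less than $1/s$. So every $W\in\mathcal D$ is a cluster point in measure of $(\Phi_{u^M})$, and by density so is every $W\in\Diff$. Taking for $W$ longer and longer translations, and using Fatou's lemma, we obtain $\limsup\Err(u^M)=\infty$.

It remains to check that the points are equidistributed. A complete cycle of stage $i$ has one point in each cube, so its empirical measure is within $\sqrt n/i$ of $\mu$ in $W_1$. If $N_{s-1}<M\leq N_s$, at most $s^{n+1}\leq M/s$ of the first $M$ points belong to incomplete cycles. Finally, the proportion of points coming from any fixed stage tends to zero. Hence $W_1(\mu_M,\mu)\to0$.
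\end{proof}

\section*{Conclusions}

The overfitting anticipated in \cite{S} does occur, even for global minimizers, smooth targets and exact labels. Over the class of enlarged Gaussian systems, with uniform random points, the regularization parameter may vanish like any power of $1/\log M$ and no faster, and the testing error admits no guarantee beyond such powers. In particular, boundedness of the fields and universal approximation do not imply polynomial rates, and the choice of additional fields matters for generalization as well as for expressivity.

All our results concern exact minimizers of the continuous-time problem. The lower bound for random points uses a smooth non-analytic field built for the purpose, and it is proved for shears along a subsequence of sample sizes. For the Gaussian system itself, the training points of Theorem~\ref{thm:gauss} are equidistributed but strongly clustered. We do not know whether least-norm interpolation with that system is consistent for uniform random points or for regular grids.

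\end{document}
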